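# Flow Matching without Discretization Bias: Optimal Coupling-Sensitive Sampling and Exact Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual flow matching carries observed outcomes to an interventional law along a learned stochastic differential equation. Existing bounds on the cost of simulating it are polynomial in the dimension and in the inverse accuracy. We introduce a sampler that simulates any additive-noise SDE with bounded measurable drift, using a number of drift evaluations that is independent of the dimension and logarithmic in the inverse accuracy. For a coupling with displacement $\overline D$ and terminal smoothing $\sigma$, its KL error is at most the field-estimation error plus $\delta$. It uses $\widetilde O(1+\sqrt d\,\overline D/\sigma)$ evaluations under constant smoothing. Under bridge smoothing it uses $\widetilde O(1+d\log(1+\overline D^2/(d\sigma^2)))$, which is at most $\widetilde O(1+\overline D^2/\sigma^2)$. We prove matching lower bounds for arbitrary adaptive samplers when the field error is comparable to the target accuracy. Finally, we remove the simulation error altogether: every uniformly elliptic multivariate diffusion with bounded coefficients and Hölder diffusion matrix can be sampled exactly at finite expected cost.

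## 1 Introduction

Counterfactual generation asks for samples from the outcome law that a whole population would have under a given treatment. With covariates $C$, treatment $A$ and outcome $Y\in\mathbb R^d$, the observed and target laws are

$$\mu_0=\mathbb P_{Y\mid A=a}\qquad\text{and}\qquad\mu_1=\int\mathbb P_{Y\mid C=c,A=a}\,d\mathbb P_C(c).$$

They differ only through confounding, so they may be close. One can therefore couple $Y_0\sim\mu_0$ with $Y_1\sim\mu_1$ and learn a flow along the short segments between them.

Luedtke and Fukumizu (2025) and Dance et al. (2026) show how to train counterfactual generators from observational data. Guan, Balasubramanian and Kasiviswanathan (2026) study the cost of running the flow. Write $\sigma$ for the smoothing level and $D_p=(\mathbb E\|Y_1-Y_0\|^p)^{1/p}$. With exact fields, their Euler sampler reaches KL error $\delta$ in

$$O\!\left(\frac{dD_5^2}{\sigma^2\delta}+\frac{dD_5}{\sigma}\right)\tag{1}$$

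steps, with no Lipschitz assumption. This raises a basic question: how many network evaluations does a coupling actually require?

Diffusion models admit samplers with polylogarithmic dependence on $1/\delta$ (Chen et al., 2026; Gatmiry et al., 2026), and their query complexity is now understood (Xun and Price, 2026; Wang and Zhang, 2026). Those samplers use the fact that the true field is the gradient of a log-density. The velocity of a general coupling is not a gradient. Non-gradient drift is also a classical obstacle in exact simulation, where the general multivariate method of Blanchet and Zhang (2020) has infinite expected running time. Appendix A gives a fuller comparison.

We address both problems by turning a signed expansion of the transition law into a sampling rule. The contributions are the following.

- **Dimension-Free Simulation without Regularity.** An SDE with noise level $\tau$ and any measurable drift bounded by $R$ can be sampled to accuracy $\delta$ with $O((1+R^2/\tau^2)\log((2+R/\tau)/\delta))$ evaluations (Theorem 1).
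- **Optimal Coupling-Sensitive Complexity.** Up to logarithms, we replace (1) by $\sqrt d\,\overline D/\sigma$ under constant smoothing and by $d\log(1+\overline D^2/(d\sigma^2))$ under bridge smoothing (Theorem 2). One may take $\overline D=D_2$ if the networks receive one extra scalar input. Theorem 3 gives matching lower bounds.
- **Exact Simulation.** Uniformly elliptic diffusions, including those with state-dependent noise, can be sampled exactly at finite expected cost. For additive noise the cost is at most linear in $d$, and a factor $\sqrt d$ is necessary (Theorem 4).
- **End-to-End Guarantee.** Combined with a doubly robust target estimate, the sampler attains the rate $n^{-1/d}$ plus a product of nuisance errors, using $\widetilde O(d+\log n)$ evaluations (Corollary 1).

## 2 Problem Setup and Method

This section defines the interpolation, two smoothing schedules, and the sampler.

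### 2.1 Smoothed Flow Matching

Let $D=Y_1-Y_0$. A *displacement label* is a random variable $\Lambda\ge\|D\|$. Fix $\overline D>0$ with $\mathbb E\Lambda^2\le\overline D^2$. The fields may depend on $\Lambda$, and the sampler draws $(Y_0,\Lambda)$ jointly. A constant label gives ordinary flow matching with bounded displacement. The label $\Lambda=\|D\|$, which is known for every training pair, gives $\overline D=D_2$.

Let $G\sim\mathcal N(0,I_d)$ be independent of $(Y_0,Y_1,\Lambda)$. For a schedule $\sigma_t$ with $\sigma_1=\sigma$, set

$$X_t=Y_0+tD+\sigma_tG,\qquad v_t(x)=\mathbb E[D\mid X_t=x,\Lambda],\qquad s_t(x)=-\sigma_t^{-1}\mathbb E[G\mid X_t=x,\Lambda].$$

For $\tau>0$, the score-corrected SDE

$$dZ_t=(v_t+c_ts_t)(Z_t)\,dt+\tau\,dB_t,\qquad c_t=\tfrac12\Big(\tau^2-\tfrac{d}{dt}\sigma_t^2\Big),\tag{2}$$

has a weak solution with the same marginals as $X_t$. The learned fields $\widehat v,\widehat s$ are arbitrary Borel functions. Their error is

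$$\mathcal E^2=\frac2{\tau^2}\int_0^1\mathbb E\Big[\|\widehat v_t(X_t)-v_t(X_t)\|^2+c_t^2\|\widehat s_t(X_t)-s_t(X_t)\|^2\Big]dt.\tag{3}$$

Under constant smoothing, $\mathcal E^2=2\varepsilon_{\rm vel}^2/\tau^2+\tau^2\varepsilon_{\rm score}^2/2$. These are the estimation terms of Guan et al. (2026, Theorem 1), with time integrals in place of grid averages.

### 2.2 Two Smoothing Schedules

Put $\rho=\overline D^2/(d\sigma^2)$. Each schedule comes with a complexity scale $\mathsf Q$.

| Schedule | $\sigma_t^2$ | $\tau^2$ | $c_t$ | $\mathsf Q$ |
|---|---|---|---|---|
| Constant | $\sigma^2$ | $\sigma^2\sqrt\rho$ | $\tau^2/2$ | $d\sqrt\rho=\sqrt d\,\overline D/\sigma$ |
| Bridge | $\sigma^2t\,(1+(1-t)\rho)$ | $\sigma^2(1+\rho)$ | $\sigma^2\rho t$ | $d\log(1+\rho)\le\overline D^2/\sigma^2$ |

The second schedule gives the marginals of a Brownian bridge from $Y_0$ to $Y_1+\sigma G$ (Peluchetti, 2023; Albergo et al., 2025).

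### 2.3 Sign-Flip Sampler

Consider $dZ_t=b_t(Z_t)\,dt+\tau\,dB_t$ with bounded Borel drift. Let $\omega_k=\pi^{k/2}/\Gamma(1+k/2)$ be the volume of the unit ball in $\mathbb R^k$, so that $\omega_k\le2^k$.

**Algorithm 1 (One Step of Length $h$ from $(t,x)$).**

1. Draw $K\ge1$ with $\mathbb P(K=k)=2^{-k}$. Draw $(\Delta_0,\dots,\Delta_K)\sim\operatorname{Dirichlet}(1,\frac12,\dots,\frac12)$ and independent $G_0,\dots,G_K\sim\mathcal N(0,I_d)$.
2. For $1\le i\le K$, set $u_i=\sum_{j<i}\Delta_j$ and $x_i=x+\tau\sum_{j<i}\sqrt{h\Delta_j}\,G_j$.
3. Compute
$$W=2^K\omega_K\prod_{i=1}^K\frac{\sqrt h}{\tau}\big\langle b_{t+hu_i}(x_i),G_i\big\rangle,$$
and let $\overline W$ be its projection onto $[-\frac12,\frac12]$.
4. Return $x_K\pm\tau\sqrt{h\Delta_K}\,G_K$ with respective probabilities $(1\pm\overline W)/2$.

The drift is never added to the state. It only biases the sign of the last Brownian increment. A step uses two evaluations on average and involves no rejection.

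## 3 Optimal Coupling-Dependent Sampling and End-to-End Guarantees

We state the general simulation bound first, followed by the results for flow matching and for exact sampling. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides logarithms. Write $\mathcal R_2(P\|Q)=\log(1+\chi^2(P\|Q))$, which dominates $\operatorname{KL}(P\|Q)$.

### 3.1 Dimension-Free Simulation

**Theorem 1 (Simulation with Measurable Drift).** *Let $b$ be bounded and Borel, and let $Z$ be the weak solution of $dZ_t=b_t(Z_t)dt+\tau dB_t$. Let $L\ge1$, and let $0=t_0<\dots<t_N=1$ satisfy*

$$(t_{k+1}-t_k)\sup_{t\in[t_k,t_{k+1}],\;x\in\mathbb R^d}\|b_t(x)\|^2\le\frac{\tau^2}{350L}\qquad\text{for all }k.\tag{4}$$

*Run Algorithm 1 on this grid from $\widehat Z_0\sim\mathcal L(Z_0)$. It uses $2N$ evaluations in expectation, and*

$$\mathcal R_2\big(\mathcal L(Z_{t_0},\dots,Z_{t_N})\,\big\|\,\mathcal L(\widehat Z_0,\dots,\widehat Z_N)\big)\le Ne^{-L}.$$

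*In particular, if $\|b\|\le R$, error $\delta\in(0,1)$ costs $O\big((1+R^2/\tau^2)\log((2+R/\tau)/\delta)\big)$ evaluations.*

### 3.2 Optimal Coupling-Dependent Sampling

Theorem 1 needs no regularity, so it applies to the learned drift itself once its norm is clipped.

**Theorem 2 (KL Sampling Bound).** *Fix either schedule and $\delta\in(0,1)$, and let $L_\delta=\log((2+\mathsf Q)/\delta)$. For every coupling and all Borel fields, Algorithm 1 applied to a clipped version of $\widehat v_t+c_t\widehat s_t$ returns $\widehat Z$ with*

$$\operatorname{KL}\big(\mathcal L(Y_1+\sigma G)\,\big\|\,\mathcal L(\widehat Z)\big)\le\mathcal E^2+\delta.$$

*The expected number of field evaluations is $O\big(1+\mathsf Q\,L_\delta(1+L_\delta/d)\big)$.*

For the converse, an *instance* consists of a coupling with $\|D\|\le\overline D$, the constant label, and fields $\widehat v,\widehat s$. A *sampler* is any randomized algorithm that receives one draw of $X_0$ and adaptively evaluates both fields at points $(t,x)\in(0,1]\times\mathbb R^d$. Its other computations are free.

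**Theorem 3 (Matching Lower Bound).** *There are universal constants $c_*,C_*>0$ with the following property. Let $d\ge C_*$ and $\overline D\ge C_*\sigma$. For the constant schedule, assume also $\overline D\le\sigma\sqrt d$. Let $\kappa\ge1$ and $e^{-c_*\mathsf Q}\le\delta\le c_*/\kappa^2$. Suppose a sampler satisfies*

$$\operatorname{KL}\big(\mathcal L(Y_1+\sigma G)\,\big\|\,\mathcal L(\widehat Z)\big)\le\kappa\delta$$

*on every instance with $\mathcal E^2\le\delta$. Then, on some instance with exact fields, it makes at least $c_*\mathsf Q/\kappa$ evaluations in expectation.*

**Remark 1 (Coupling-Dependent Scaling).** The sampler of Theorem 2 meets this requirement with $\kappa=2$. For any fixed $\kappa\ge2$, the optimal cost in the stated range is therefore $\widetilde\Theta(\mathsf Q)$. If $\overline D/\sigma$ is a large constant, constant smoothing needs order $\sqrt d$ evaluations, whereas the cost under bridge smoothing is independent of $d$.

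### 3.3 Exact Simulation

An exact sampler may use real arithmetic, elementary functions, standard random variables, and pointwise evaluations of the coefficients. It knows the constants in the hypotheses.

**Theorem 4 (Exact Simulation at Finite Expected Cost).**

*(a) Let $\gamma\in(0,1]$ and $\Theta\ge1$. Suppose $b$ is Borel, $\Sigma$ is symmetric, and*

$$\|b\|\le\Theta,\qquad\Theta^{-1}I_d\preceq\Sigma(x)\preceq\Theta I_d,\qquad\|\Sigma(x)-\Sigma(y)\|\le\Theta\|x-y\|^\gamma.$$

*For $dZ_t=b_t(Z_t)dt+\Sigma(Z_t)^{1/2}dB_t$ and any starting point, one can draw exactly from $\mathcal L(Z_1)$. The expected number of evaluations and operations is bounded in terms of $(d,\gamma,\Theta)$.*

*(b) If $\Sigma=\tau^2I_d$ and $\|b\|\le R$, then $O(1+dR^2/\tau^2)$ expected evaluations suffice.*

*(c) Any sampler that is exact for all drifts in (b) makes at least $\sqrt{2d/\pi}\,R/\tau$ evaluations in expectation when $b=0$.*

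Thus arbitrarily high accuracy is available at a dimension-free number of evaluations, but exactness is not.

### 3.4 End-to-End Guarantee

We use the assumptions of Guan et al. (2026). Outcomes and draws from the fitted conditional law $\widehat{\mathbb P}_c$ lie in $[-1,1]^d$. Write $\mathbb P_c=\mathbb P_{Y\mid C=c,A=a}$ and $\alpha(c)=1/\mathbb P(A=a\mid C=c)\le1/\pi_{\min}$. The nuisance models are fitted on separate data and satisfy

$$0\le\widehat\alpha\le2/\pi_{\min},\qquad\|\widehat\alpha/\alpha-1\|_{L^2(\mathbb P_C)}\le\varepsilon_\alpha,\qquad\mathbb E\,W_1(\mathbb P_C,\widehat{\mathbb P}_C)^2\le\varepsilon_{\rm pred}^2,$$

where the last expression compares the two conditional laws at $c=C$. Given $n\ge2$ observations, draw $\widehat Y_i\sim\widehat{\mathbb P}_{C_i}$ and form the signed measure

$$\widehat\nu=\frac1n\sum_{i=1}^n\Big[\delta_{\widehat Y_i}+\mathbf 1\{A_i=a\}\,\widehat\alpha(C_i)\big(\delta_{Y_i}-\delta_{\widehat Y_i}\big)\Big].$$

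Let $\widehat\mu_1$ be a probability measure on the cube nearest to $\widehat\nu$ in the norm $\|\xi\|_{\rm KR}=\sup_{\operatorname{Lip}(f)\le1}\int f\,d\xi$. Couple the empirical source law with $\widehat\mu_1$, using a label with $\overline D\le2\sqrt d$.

**Corollary 1 (End-to-End Rate).** *Let $d\ge3$. Apply Theorem 2 with the bridge schedule, $\sigma=n^{-1/d}$ and $\delta=n^{-2/d}$, and let $\widetilde Z$ be the output projected onto the cube. Then*

$$\mathbb E\,W_1\big(\mu_1,\mathcal L(\widetilde Z\mid\text{data})\big)\lesssim\frac{\sqrt d}{\pi_{\min}}\,n^{-1/d}+\varepsilon_\alpha\varepsilon_{\rm pred}+\sqrt d\;\mathbb E\,\mathcal E,$$

*and $\mathsf Q\le d\log5+2\log n$.*

Here the coupling is known to the learner, so reducing $\mathcal E$ takes computation but no further observations. When the last two terms are negligible and $d$ is fixed, accuracy $\varepsilon$ needs order $\varepsilon^{-d}$ observations. This is optimal even without confounding (Singh and Póczos, 2018). Guan et al. (2026), who train networks directly on a doubly robust loss, obtain $\varepsilon^{-(2d+9)(d+5)/2}$.

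## 4 Conclusion

The size of a drift relative to the noise controls the cost of simulating it, whatever its regularity. For flow matching, this determines the dependence on the coupling up to logarithms when the field error is comparable to the target accuracy.

Several cases remain open. Our bounds do not match when the fields are much more accurate than the target. The constant-schedule lower bound does not cover $\overline D>\sigma\sqrt d$, or samplers with further access to the source law. For exact sampling, the dimension exponent lies between $1/2$ and $1$. We have not optimized constants or tested the samplers empirically.

---

# Appendix

## A Additional Related-Work Details

**High-accuracy sampling.** Chen et al. (2026) obtain KL guarantees from $L^2$-accurate scores at polylogarithmic cost in $1/\delta$. Their rejection step estimates log-density differences by line integrals of the score. One could apply it to a separately trained diffusion model for $Y_1$ given $Y_0$, but that requires learning the whole conditional law. Theorem 2 uses the flow-matching fields. For general bounded measurable drift, Bencheikh and Jourdain (2022) prove that a time-randomized Euler scheme has total variation error $O(N^{-1/2})$. The error in Theorem 1 decays exponentially in $N$.

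**Signed expansions.** The series used below is the classical parametrix expansion. Randomizing its order and times gives signed unbiased estimators of expectations (Bally and Kohatsu-Higa, 2015; Andersson and Kohatsu-Higa, 2017; Henry-Labordère et al., 2017). Biasing the sign of a symmetric increment is the mechanism of the Barker proposal (Livingstone and Zanella, 2022). The new observation behind Theorem 1 is that one sign can carry the entire series, with a clipping error controlled by one-dimensional Gaussian moments.

**Exact simulation.** The method of Beskos and Roberts (2005) needs a reduction to unit noise and gradient drift. Blanchet and Zhang (2020) remove this requirement for smooth coefficients, at infinite expected cost. To our knowledge, Theorem 4(a) is the first finite-mean guarantee in this generality. Turning a $[0,1]$-valued unbiased estimate into a coin is standard (Łatuszyński et al., 2011). Our addition is a recursion for the tails, where the estimate may be negative.

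**Lower bounds.** Xun and Price (2026) prove an $\widetilde\Omega(\sqrt d)$ bound for diffusion sampling. We borrow their random codebook of hidden size and their masking of the field by a likelihood ratio. Wang and Zhang (2026) show that diffusion sampling to KL error $\delta$ costs $\widetilde\Theta(\sqrt d+d\mathcal E^2/\delta)$; see also arXiv:2612.31494. Theorem 3 is the coupling-dependent counterpart of their second term.

## B Reader's Guide and Proof Roadmap

Appendix C writes one transition as a signed reweighting of a Gaussian and bounds the effect of clipping the weight. Appendix D combines this with Girsanov's formula, without differentiating either field. Appendix E shows that the number of evaluations must be proportional to the mutual information gained along the interpolation. Appendix F proves the exact results, and Appendix G proves Corollary 1.

## C Proof of Theorem 1

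Shift and rescale one step so that $t=0$, $x=0$ and $h=\tau=1$. By (4), the rescaled drift satisfies $\|b\|\le\eta$ with $\eta^2=1/(350L)$. In Algorithm 1, put $\Xi=\sum_{j=0}^K\sqrt{\Delta_j}\,G_j$, which has law $\mathcal N(0,I_d)$.

**Lemma 1 (Signed Representation).** *For every bounded Borel $f$, we have $\mathbb Ef(Z_1)=\mathbb E[(1+W)f(\Xi)]$.*

*Proof.* For $u<t$, define

$$(T_{u,t}f)(x)=(t-u)^{-1/2}\,\mathbb E\big[\langle b_u(x),G\rangle f(x+\sqrt{t-u}\,G)\big].$$

Then $\|T_{u,t}f\|_\infty\le\eta(t-u)^{-1/2}\|f\|_\infty$.

For bounded continuous $f$, the function $F(u,x)=\mathbb Ef(x+\sqrt{t-u}\,G)$ solves the backward heat equation, and $\langle b_u,\nabla F\rangle=T_{u,t}f$. Apply Itô's formula on $[0,t']$ and let $t'\uparrow t$ to get

$$\mathbb Ef(Z_t)=\mathbb Ef(B_t)+\int_0^t\mathbb E\,(T_{u,t}f)(Z_u)\,du.\tag{5}$$

Both sides integrate $f$ against finite signed measures, so (5) holds for all bounded Borel $f$. We may therefore apply it repeatedly to its own integrand.

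With $u_{k+1}=1$, the Dirichlet integral is

$$\int_{0<u_1<\dots<u_k<1}\ \prod_{i=1}^k(u_{i+1}-u_i)^{-1/2}\,du=\omega_k.\tag{6}$$

The remainder after $k$ iterations is thus at most $\eta^k\omega_k\|f\|_\infty$, which tends to zero. Hence

$$\mathbb Ef(Z_1)=\mathbb Ef(B_1)+\sum_{k\ge1}\int_{0<u_1<\dots<u_k<1}\mathbb E\,(T_{u_1,u_2}\cdots T_{u_k,1}f)(B_{u_1})\,du.$$

Given $K=k$, the times in Algorithm 1 have density $\omega_k^{-1}$ times the integrand of (6). The $k$th summand therefore equals

$$\omega_k\,\mathbb E\Big[f(\Xi)\prod_{i=1}^k\langle b_{u_i}(x_i),G_i\rangle\ \Big|\ K=k\Big]=\mathbb E\big[f(\Xi)\,W\,\mathbf 1\{K=k\}\big].$$

Since $\mathbb E|W|\le\sum_k\eta^k\omega_k<\infty$, we can sum over $k$. ∎

**Lemma 2 (One-Step Error).** *The output $\widehat Z$ of the step satisfies $\chi^2(\mathcal L(Z_1)\|\mathcal L(\widehat Z))\le e^{-L}$.*

*Proof.* Replacing $G_K$ by $-G_K$ preserves the joint law and fixes $x_1,\dots,x_K$. It changes $\overline W$ to $-\overline W$. Therefore

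$$\mathbb Ef(\widehat Z)=\sum_\pm\mathbb E\Big[\tfrac{1\pm\overline W}2\,f\big(x_K\pm\sqrt{\Delta_K}\,G_K\big)\Big]=\mathbb E[(1+\overline W)f(\Xi)].$$

Relative to $\mathcal N(0,I_d)$, the two laws have densities $1+\mathbb E[W\mid\Xi]$ and $1+\mathbb E[\overline W\mid\Xi]\ge\frac12$. With $m=2L\ge2$, Jensen's inequality gives

$$\chi^2\le2\,\mathbb E(W-\overline W)^2\le2\,\mathbb E\big[W^2\mathbf 1\{|W|>\tfrac12\}\big]\le2^{m-1}\mathbb E|W|^m.$$

Given $K$, the times and $G_0,\dots,G_{i-1}$, the factor $\langle b_{u_i}(x_i),G_i\rangle$ is a centered real Gaussian with variance at most $\eta^2$. Its conditional $m$th absolute moment is at most $(\eta\sqrt m)^m$, whatever the dimension.

Integrate the factors from last to first, using $2^K\omega_K\le4^K$ and $4\eta\sqrt m\le1$. This yields

$$\mathbb E|W|^m\le\mathbb E(4\eta\sqrt m)^{mK}\le(4\eta\sqrt m)^m.$$

Thus $\chi^2\le(128\eta^2L)^L\le e^{-L}$, because $128e<350$. ∎

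*Proof of Theorem 1.* For bounded Borel drift, the weak solution is unique in law and Markov. Lemma 2 holds uniformly in the starting point of each step. Integrating the squared likelihood ratio of the two chains one transition at a time gives $1+\chi^2\le(1+e^{-L})^N$. The cost follows from $\mathbb EK=2$.

For the last assertion, take a uniform grid with $N=\max\{1,\lceil350LR^2/\tau^2\rceil\}$ and $L=1+2\log((1+350R^2/\tau^2)/\delta)$. ∎

## D Proof of Theorem 2

Put $g_t=c_t^2/(\sigma_t^2\tau^2)$. For the constant schedule, $g_t=\sqrt\rho/4$. For the bridge schedule,

$$g_t=\frac{t\rho^2}{(1+\rho)(1+(1-t)\rho)}\le\frac{\rho}{1+(1-t)\rho}.$$

Since $\rho/(1+\rho)\le\log(1+\rho)$, both schedules satisfy

$$\overline D^2/\tau^2\le\mathsf Q,\qquad\int_0^1g_t\,dt\le\mathsf Q/d.\tag{7}$$

Fix $L\ge1$. We condition on $\Lambda$ in Steps 1–3.

*Step 1: the exact process.* Let $\mathsf T_t=D-c_tG/\sigma_t$. The drift of (2) is $b_t(x)=\mathbb E[\mathsf T_t\mid X_t=x]$. For $f\in C_c^\infty$ and $0<t<1$, Gaussian integration by parts gives

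$$\frac d{dt}\mathbb Ef(X_t)=\mathbb E\langle\nabla f(X_t),D\rangle+\frac{(\sigma_t^2)'}2\,\mathbb E\Delta f(X_t)=\mathbb E\Big[\langle\nabla f,b_t\rangle(X_t)+\frac{\tau^2}2\Delta f(X_t)\Big].$$

The curve $\mathcal L(X_t)$ is narrowly continuous, and $\int_0^1\mathbb E\|b_t(X_t)\|^2dt<\infty$.

The superposition principle (Trevisan, 2016, Theorem 2.5) states that a narrowly continuous solution of a Fokker–Planck equation with integrable coefficients is the marginal flow of a weak solution of the SDE. Hence (2) has a weak solution $Z$ with $\mathcal L(Z_t)=\mathcal L(X_t)$.

*Step 2: clipping.* Set $\beta=\sqrt d+\sqrt{2L}$ and $R_t=\Lambda+\beta\tau\sqrt{g_t}$. Let $\Pi$ be the projection onto the ball of radius $R_t$, and define $\overline b_t=\Pi(\widehat v_t+c_t\widehat s_t)$.

For any $x,y$, the inequality $\langle x-\Pi x,\Pi y-\Pi x\rangle\le0$ implies

$$\|x-y\|^2\ge\|x-\Pi x\|^2+\|\Pi x-y\|^2-2\langle x-\Pi x,y-\Pi y\rangle\ge\|\Pi x-y\|^2-\|y-\Pi y\|^2.$$

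Apply this with $x=\widehat v_t+c_t\widehat s_t$ and $y=b_t$. Jensen's inequality, $\|D\|\le\Lambda$ and Gaussian concentration give

$$\mathbb E(\|b_t(X_t)\|-R_t)_+^2\le\mathbb E(\|\mathsf T_t\|-R_t)_+^2\le\tau^2g_t\,\mathbb E(\|G\|-\beta)_+^2\le2\tau^2g_te^{-L}.$$

Let $\overline Z$ have drift $\overline b$ and the same initial law as $Z$. The drift $b$ has finite energy and $\overline b$ is bounded. Girsanov's entropy formula (see Léonard, 2012) and data processing therefore give

$$2\operatorname{KL}\big(\mathcal L(Z_1)\|\mathcal L(\overline Z_1)\big)\le\frac1{\tau^2}\int_0^1\mathbb E\|b_t(X_t)-\overline b_t(X_t)\|^2dt\le\mathcal E_\Lambda^2+\frac{2\mathsf Q}de^{-L},\tag{8}$$

where $\mathcal E_\Lambda^2$ is (3) conditioned on $\Lambda$.

*Step 3: the grid.* We have $R_t^2/\tau^2\le2\Lambda^2/\tau^2+2\beta^2g_t$. Thus (4) holds if every cell, of length $h$, satisfies

$$h\Lambda^2/\tau^2\le\frac1{1400L},\qquad h\sup_{\rm cell}g_t\le\epsilon:=\frac1{1400L\beta^2}.$$

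A uniform grid with at most $1+1400L\Lambda^2/\tau^2$ cells gives the first condition.

The second needs at most $1+2\mathsf Q/(d\epsilon)$ cells. For the constant schedule, use a uniform grid. For the bridge schedule, space the points equally in $\log(1+(1-t)\rho)$ with mesh at most $\epsilon/2$. Then $h\sup g_t\le e^{\epsilon/2}-1\le\epsilon$.

Run Algorithm 1 with drift $\overline b$ on the common refinement, which has $N_\Lambda$ cells.

*Step 4: combining the errors.* The Donsker–Varadhan inequality gives

$$\operatorname{KL}(P\|Q')=\operatorname{KL}(P\|Q)+\mathbb E_P\log\frac{dQ}{dQ'}\le2\operatorname{KL}(P\|Q)+\mathcal R_2(Q\|Q').$$

Take $P,Q,Q'$ to be the conditional laws of $Z_1,\overline Z_1,\widehat Z$. Apply (8) and Theorem 1, and average over $\Lambda$ using joint convexity of KL. The total error is at most

$$\mathcal E^2+(2\mathsf Q/d+\mathbb EN_\Lambda)e^{-L}.$$

By (7) and $\beta^2\le2d+4L$, we have $\mathbb EN_\Lambda\lesssim1+\mathsf QL(1+L/d)$. Taking $L$ to be a large universal multiple of $L_\delta$ completes the proof. ∎

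## E Proof of Theorem 3

### E.1 A Gaussian Channel

Let $\nu_0$ be the uniform law on $[-1,1]^d$.

**Lemma 3 (Channel Bounds).** *Let $U\sim\nu_0$ and $X=\sqrt r\,U+G$. Let $\imath=\log\frac{p(X\mid U)}{p(X)}$ and $I(r)=\mathbb E\imath$. For $r'\ge r$,*

$$\operatorname{Cov}(U\mid X)\preceq\min\{1,1/r\}I_d,\qquad I(r')-I(r)\ge\frac d{\pi e}\log\frac{1+r'}{1+r},\qquad\operatorname{Var}\imath\lesssim d\min\{1,r\}.$$

*Proof.* The coordinates are independent, so take $d=1$. The posterior is a Gaussian of variance $1/r$ restricted to $[-1,1]$. Its variance is at most $\min\{1,1/r\}$.

Next, $I'(r)=\frac12\mathbb E\operatorname{Var}(U\mid X)$ by Guo et al. (2005). The conditional differential entropy of $U$ is $\log2-I(r)$, and $I(r)\le\frac12\log(1+r)$. The Gaussian maximum-entropy bound gives $\mathbb E\operatorname{Var}(U\mid X)\ge4/(2\pi e(1+r))$. Integrating proves the second claim.

For the variance, first let $r\le1$. With $U'$ an independent copy of $U$,

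$$\imath=-\log\mathbb E_{U'}\exp\{-\sqrt r(U-U')G-r(U-U')^2/2\},$$

so $|\imath|\le2\sqrt r|G|+2r$.

If $r\ge1$, then $2\sqrt r\,p(X)$ is the standard Gaussian mass of $[X-\sqrt r,X+\sqrt r]$. This interval contains $G$ and has length at least $2$. Its mass lies between $(2\pi)^{-1/2}e^{-(|G|+1)^2/2}$ and $1$. Hence $|\imath-\log(2\sqrt r)|\lesssim1+G^2$. ∎

### E.2 The Instances

Set $a_t=a_0+t\overline D/\sqrt d$, with $a_0=\sigma$ for the constant schedule and $a_0=0$ for the bridge schedule. A law $\nu$ on the cube defines the coupling $(Y_0,Y_1)=(a_0U,a_1U)$, $U\sim\nu$. It satisfies $\|D\|\le\overline D$.

Let $q_t^\nu$ be the law of $X_t=a_tU+\sigma_tG$, and let $m_t^\nu(x)=\mathbb E[U\mid X_t=x]$. Then

$$v_t=\overline D\,m_t^\nu/\sqrt d,\qquad s_t=(a_tm_t^\nu-x)/\sigma_t^2.$$

We obtain learned fields by substituting a function $\widehat m_t$ for $m_t^\nu$. With $r_t=a_t^2/\sigma_t^2$,

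$$\mathcal E^2=\int_0^1\lambda_t\,\mathbb E_{q_t^\nu}\|\widehat m_t-m_t^\nu\|^2dt,\qquad\lambda_t=\frac{2\overline D^2}{d\tau^2}+2g_tr_t.$$

Put $\gamma_t=\min\{1,1/r_t\}$. By (7),

$$\int_0^1\lambda_t\gamma_t\,dt\le4\mathsf Q/d.\tag{9}$$

**The null instance** has prior $\nu_0$ and exact fields. Denote its quantities by $q_t^0$, $m_t^0$, $\imath_t$ and $I_t=\mathbb E\imath_t$. Put $J=I_1-I_0$.

For the constant schedule, $(r_0,r_1)=(1,(1+\sqrt\rho)^2)$ with $\rho\le1$. For the bridge schedule, $(r_0,r_1)=(0,\rho)$ and $\imath_0=0$. In both cases Lemma 3 gives $J\ge\mathsf Q/13$ and

$$\operatorname{Var}(\imath_t)/J^2\lesssim\sigma^2/\overline D^2+1/d\qquad(t=0,1).$$

Let $\zeta=1/100$. If $C_*$ is large enough, then

$$\mathbb P(|\imath_t-I_t|>J/6)\le\zeta/2\quad(t=0,1),\qquad e^{-J/12}\le\zeta.\tag{10}$$

**The planted instance** is random. Let $\mathcal M$ be the set of powers of two in $[e^{I_0+J/3},e^{I_1-J/3}]$, so that $|\mathcal M|\ge J/3$. Draw $M$ uniformly from $\mathcal M$, and then draw $U_1,\dots,U_M$ independently from $\nu_0$. Set

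$$\nu=(1-w)\nu_0+\frac wM\sum_{i=1}^M\delta_{U_i},\qquad w=3\kappa\delta\le\tfrac12.$$

Let $\ell_{t,x}(\xi)$ be the density of $\mathcal N(a_t\xi,\sigma_t^2I_d)$ at $x$, divided by $q_t^0(x)$. Then $\ell_{t,x}\,d\nu_0$ is the null posterior, and in particular $\int\ell_{t,x}\,d\nu_0=1$ for every $(t,x)$.

For a parameter $\theta>0$, call $(t,x)$ *revealing* if $\max_i\ell_{t,x}(U_i)\ge\theta M/w$. Define $\widehat m_t(x)=m_t^\nu(x)$ at revealing points and $\widehat m_t(x)=m_t^0(x)$ elsewhere. We write $\mathbf E$ for expectation over $(M,U_1,\dots,U_M)$.

### E.3 Accuracy of the Planted Fields

**Lemma 4 (Masking Error).** *We have $\mathbf E\,\mathcal E^2\lesssim w(\theta+w)$.*

*Proof.* Fix $(t,x)$. Write $\ell=\ell_{t,x}$, $e(\xi)=\xi-m_t^0(x)$ and $S_M=\{\xi:\ell(\xi)<\theta M/w\}$. Bayes' rule gives

$$\frac{q_t^\nu(x)}{q_t^0(x)}=F:=1-w+\frac wM\sum_i\ell(U_i)\ge\frac12,\qquad m_t^\nu-m_t^0=\frac w{FM}\sum_i\ell(U_i)e(U_i).$$

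The error vanishes unless every $U_i$ lies in $S_M$. Therefore

$$F\,\|\widehat m_t-m_t^\nu\|^2\le2w^2\Big\|\frac1M\sum_i\ell(U_i)e(U_i)\mathbf 1_{S_M}(U_i)\Big\|^2.$$

Let $\mathbb E_x,\mathbb P_x$ refer to the null posterior. Given $M$, the last squared norm has mean at most

$$\mathbb E_x\Big[\frac\ell M\mathbf 1_{S_M}\|e\|^2\Big]+\big\|\mathbb E_x[e\,\mathbf 1_{S_M}]\big\|^2.\tag{11}$$

We sum (11) over $M\in\mathcal M$. Since $M$ runs over powers of two, $\sum_M(\ell/M)\mathbf 1_{S_M}\le2\theta/w$. By Lemma 3, the first terms sum to at most $2\theta d\gamma_t/w$.

Since $\mathbb E_xe=0$, Cauchy–Schwarz bounds the second term by $\gamma_t\mathbb P_x(S_M)\mathbb P_x(S_M^c)$. For independent posterior draws $U,U'$,

$$\sum_M\mathbb P_x(S_M)\mathbb P_x(S_M^c)=\mathbb E_x\#\{M:\ell(U)<\theta M/w\le\ell(U')\}\le1+\mathbb E_x\Big|\log_2\frac{\ell(U')}{\ell(U)}\Big|.$$

When $x\sim q_t^0$, both $\log\ell(U)$ and $\log\ell(U')$ have the law of $\imath_t$. By Lemma 3, the right side has mean $O(\sqrt d)$.

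Dividing by $|\mathcal M|$ and integrating against $q_t^0$, we find

$$\mathbf E\,\mathbb E_{q_t^\nu}\|\widehat m_t-m_t^\nu\|^2\lesssim\frac{\gamma_t}J\big(w\theta d+w^2\sqrt d\big).$$

The claim follows from (9) and $J\ge\mathsf Q/13$. ∎

Take $\theta=c_1/\kappa$ for a small universal $c_1$. Since $w\le3c_*/\kappa$, choosing $c_*$ small ensures

$$\mathbf E\,\mathcal E^2\le\delta/4.\tag{12}$$

### E.4 Completion of the Lower Bound

Suppose that the sampler makes $N\le\zeta\theta J/6$ evaluations in expectation on the null instance.

*Step 1: revealing points are rarely found.* A fixed $(t,x)$ is revealing with probability at most

$$\frac1{|\mathcal M|}\int\sum_{M\in\mathcal M}M\,\mathbf 1\{M\le w\ell_{t,x}/\theta\}\,d\nu_0\le\frac{2w}{\theta|\mathcal M|}\le\frac{6w}{\theta J}.$$

The null run is independent of the planted instance. It therefore visits a revealing point with probability at most $6wN/(\theta J)\le\zeta w$.

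*Step 2: the initial laws are close.* For the bridge schedule they are equal. For the constant schedule, split $\ell_{0,x}$ according to whether it exceeds $T=e^{I_0+J/6}$. Bound the large part by its mean and the small part by its variance. By (10),

$$\mathbf E\operatorname{TV}(q_0^\nu,q_0^0)\le\frac w2\Big(2\,\mathbb P(\imath_0>\log T)+\max_{M\in\mathcal M}\sqrt{T/M}\Big)\le\zeta w.$$

*Step 3: the output misses the planted component.* Define

$$\mathcal S=\Big\{x:\max_i\ell_{1,x}(U_i)\ge e^{I_1-J/6}\Big\}.$$

By Markov's inequality, a fixed point belongs to $\mathcal S$ with probability at most $e^{-J/6}$. This is at most $\zeta w$, by (10) and because $w\ge e^{-c_*\mathsf Q}\ge e^{-J/12}$ for small $c_*$.

Couple the null and planted runs. They agree unless their initial states differ or the null run visits a revealing point. The planted output law $\widehat q$ thus satisfies $\mathbf E\,\widehat q(\mathcal S)\le3\zeta w$.

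Let $p$ be the mass of $\mathcal S$ under $M^{-1}\sum_i\mathcal N(a_1U_i,\sigma^2I_d)$. By (10), $\mathbf E(1-p)\le\zeta$.

*Step 4: fixing an instance.* Apply Markov's inequality to these two bounds and to (12). With probability at least $1/4$,

$$\mathcal E^2\le\delta,\qquad q_1^\nu(\mathcal S)\ge wp\ge0.96w,\qquad\widehat q(\mathcal S)\le0.12w.$$

For such an instance, the Hellinger lower bound on KL gives

$$\operatorname{KL}(q_1^\nu\|\widehat q)\ge\big(\sqrt{0.96w}-\sqrt{0.12w}\big)^2>w/3=\kappa\delta.$$

This contradicts the hypothesis. Hence $N>\zeta\theta J/6\ge c_*\mathsf Q/\kappa$. ∎

## F Proof of Theorem 4

We prove (a) and (b) together. In (b) and (c), divide the state by $\tau$ so that $\tau=1$. In (b), set $\gamma=1$.

### F.1 A Bounded Density Estimator

Let $\widetilde p(s,x;t,y)$ be the density of $\mathcal N(0,(t-s)\Sigma(y))$ at $y-x$. Define

$$H(s,x;t,y)=\tfrac12\operatorname{tr}\big[(\Sigma(x)-\Sigma(y))\nabla_x^2\widetilde p\,\big]+\langle b_s(x),\nabla_x\widetilde p\,\rangle.$$

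We use the classical parametrix theorem; see Konakov et al. (2017) for bounded measurable drift. Under our hypotheses, the weak solution is unique and Markov, with transition density

$$p=\sum_{k\ge0}\widetilde p\otimes H^{\otimes k},\qquad(f\otimes g)(s,x;t,y)=\int_s^t\!\!\int f(s,x;u,x')\,g(u,x';t,y)\,dx'\,du.\tag{13}$$

In case (b) this is also the series of Lemma 1.

Take $\lambda=2\Theta$ in (a) and $\lambda=1+1/d$ in (b). Let $\varphi(s,x;t,y)$ be the transition density of $\sqrt\lambda\,B$, and put

$$z=\frac{y-x}{\sqrt{\lambda(t-s)}},\qquad\overline p=\frac{\widetilde p}{\varphi},\qquad\overline H=(t-s)^{1-\gamma/2}\frac H\varphi.$$

There are constants $A_0\ge2$ and $H_0$ such that, for $0\le s<t\le1$,

$$A_0^{-1}e^{-A_0\|z\|^2/d}\le\overline p\le A_0e^{-\|z\|^2/(A_0d)},\qquad|\overline H|\le H_0.\tag{14}$$

In (a), the bounds on $\overline p$ follow from ellipticity. Differentiating the Gaussian and using the Hölder condition bounds $|\overline H|$ by $\overline p$ times a polynomial in $\|z\|$. Both constants depend only on $(d,\gamma,\Theta)$.

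In (b), $\overline p=\lambda^{d/2}e^{-\|z\|^2/(2d)}$ and $|\overline H|\le R\sqrt\lambda\,\|z\|\,\overline p$. We may take $A_0=2$ and $H_0=2R\sqrt d$.

By (14), the series (13) converges uniformly in $y$. Its terms are continuous in $y$: times near $t$ contribute uniformly little, and dominated convergence applies to the rest. The Chapman–Kolmogorov equation therefore holds at every point.

Fix $P_0=(s,x)$ and $(t,y)$. Draw $K$ as in Algorithm 1, and put $P_{K+1}=(t,y)$. Draw $s<t_1<\dots<t_K<t$ with normalized spacings $\operatorname{Dirichlet}(1,\frac\gamma2,\dots,\frac\gamma2)$. Let $x_i$ be the position at time $t_i$ of the bridge of $\sqrt\lambda\,B$ from $P_0$ to $P_{K+1}$. With $P_i=(t_i,x_i)$, set

$$V=\overline p(P_0;P_{K+1})+\frac{\big[2\Gamma(\gamma/2)(t-s)^{\gamma/2}\big]^K}{\Gamma(1+K\gamma/2)}\;\overline p(P_0;P_1)\prod_{i=1}^K\overline H(P_i;P_{i+1}).$$

Substituting the Dirichlet and bridge densities recovers (13) term by term, so $\mathbb EV=p/\varphi$. If $t-s\le h$ and $\epsilon:=2\Gamma(\gamma/2)H_0h^{\gamma/2}\le1$, then surely

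$$|V-\overline p(s,x;t,y)|\le2A_0\epsilon.$$

Choose $m_0$ with $A_0e^{-m_0^2/A_0}\le1/8$. Choose $m\ge\max\{20,3m_0\}$ with $\sqrt2\,e^{-m^2/16}\le1/(32A_0^2)$. Finally, take the largest $h$ with $1/h$ an integer such that

$$2A_0\epsilon\le\min\{1/8,\ A_0^{-1}e^{-A_0m^2}\}.$$

In (b), $m$ is universal and $1/h=O(1+dR^2)$.

Define $\vartheta(z)=2A_0$ for $\|z\|\le m_0\sqrt d$, and $\vartheta(z)=1/4$ otherwise. For $t-s\le h$, these choices give

$$V\le\vartheta(z)\ \text{ for all }z,\qquad V\ge0\ \text{ if }\|z\|\le m\sqrt d.\tag{15}$$

In particular, $\mathsf p:=p/(\vartheta\varphi)$ lies in $[0,1]$.

### F.2 An Exact Coin

We construct a procedure $\operatorname{Coin}(s,x;t,y)$ that returns $1$ with probability $\mathsf p$, for $t-s\le h$.

If $\|z\|\le m\sqrt d$, draw $V$ and return $1$ with probability $V/\vartheta(z)$. This is valid by (15).

If $\|z\|>m\sqrt d$, split the time interval in half. Write the midpoint position as

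$$x'=\tfrac12(x+y)+\tfrac12\sqrt{\lambda(t-s)}\,g.$$

The two halves have normalized displacements $z_\pm=(z\pm g)/\sqrt2$. Denote their values of $\mathsf p$ by $\mathsf p_\pm$. Let $\phi_j$ be the density of $\mathcal N(0,jI_d)$. Since $\vartheta(z)=1/4$, Chapman–Kolmogorov gives

$$\mathsf p=\int\mathsf p_+\mathsf p_-\,f(g)\,dg,\qquad f(g)=4\,\vartheta(z_+)\,\vartheta(z_-)\,\phi_1(g).\tag{16}$$

We claim that $f\le\psi:=(\phi_1+\phi_2)/2$. If both $\|z_\pm\|$ exceed $m_0\sqrt d$, then $f=\phi_1/4$. Otherwise $\|g\|\ge(m-\sqrt2m_0)\sqrt d\ge m\sqrt d/2$, and

$$f\le16A_0^2\,2^{d/2}e^{-\|g\|^2/4}\,\phi_2\le16A_0^2\big(\sqrt2e^{-m^2/16}\big)^d\phi_2\le\phi_2/2.$$

The procedure draws $g\sim\psi$ and returns $0$ with probability $1-f(g)/\psi(g)$. Otherwise it returns the product of independent calls to $\operatorname{Coin}$ on the two halves.

**Lemma 5 (Termination and Correctness).** *The expected total number of calls is at most $1+8\|z\|^4/(m^4d^2)$, and the success probability is $\mathsf p$.*

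*Proof.* Under $\psi$, we have $(\mathbb E\|g\|^4)^{1/4}\le2\sqrt d$. At a call with $\|z\|>m\sqrt d\ge20\sqrt d$, Minkowski's inequality gives

$$\mathbb E\big[\|z_+\|^4+\|z_-\|^4\big]\le\tfrac12\big(\|z\|+2\sqrt d\big)^4\le\tfrac34\|z\|^4.$$

The expected sum of fourth powers over the calls at depth $j$ is therefore at most $(3/4)^j\|z\|^4$. Every call with children contributes at least $m^4d^2$ to this sum and has two children. Summing over $j$ proves the cost bound.

For correctness, replace the calls at depth $j$ by ideal coins with the correct probabilities. By (16) and induction, the modified procedure succeeds with probability exactly $\mathsf p$. It agrees with the original unless depth $j$ is reached. The probability of that event tends to zero as $j\to\infty$. ∎

*Proof of (a) and (b).* From $(s,x)$, propose $y\sim\mathcal N(x,\lambda hI_d)$. Continue with probability $\vartheta(z)/(2A_0)$, and then accept if $\operatorname{Coin}(s,x;s+h,y)=1$.

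Accepted proposals have subprobability density $p/(2A_0)$. Repeating until acceptance gives an exact transition, after $2A_0$ trials on average.

In each trial $z\sim\mathcal N(0,I_d)$, so Lemma 5 bounds the expected number of calls by $2$. Each call uses $O(1)$ evaluations, and a number of operations depending only on $(d,\gamma)$, in expectation. By Wald's identity, the $1/h$ transitions use $O(A_0/h)$ expected evaluations. This proves both parts. ∎

### F.3 The Price of Exactness

*Proof of (c).* Start at the origin and run the sampler with $b=0$. Let $T$ be its number of evaluations, and let $Z\sim\mathcal N(0,I_d)$ be its output. We may assume $\mathbb ET<\infty$.

Fix a unit vector $e$ and split $[0,1]$ into $n$ equal intervals. Let $b^{(j)}$ equal $-Re$ during the $j$th interval and zero otherwise. Each $b^{(j)}$ has terminal law $\mathcal N(-Re/n,I_d)$.

With the same internal randomness, the run on $b^{(j)}$ agrees with the null run for at least $n-T$ values of $j$. Averaging over $j$, exactness gives, for every Borel set $S$,

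$$\mathcal N(-Re/n,I_d)(S)\ge\mathbb E[\mathbf 1_S(Z)(1-T/n)].$$

Hence, almost surely,

$$\exp\Big(-\frac{R\langle e,Z\rangle}n-\frac{R^2}{2n^2}\Big)\ge1-\frac{\mathbb E[T\mid Z]}n.$$

Letting $n\to\infty$ gives $\mathbb E[T\mid Z]\ge R\langle e,Z\rangle$. Take the supremum over a countable dense set of directions and then take expectations. We obtain $\mathbb ET\ge R\,\mathbb E\|Z\|\ge R\sqrt{2d/\pi}$. ∎

## G Proof of Corollary 1

The statistical step combines the standard doubly robust identity with a dyadic transport bound, as in Weed and Bach (2019). Condition on the nuisance models. For $1$-Lipschitz $f$,

$$\int f\,d(\mathbb E\widehat\nu-\mu_1)=\int\Big(\frac{\widehat\alpha(c)}{\alpha(c)}-1\Big)\Big(\int f\,d(\mathbb P_c-\widehat{\mathbb P}_c)\Big)\mathbb P(C\in dc)\le\varepsilon_\alpha\varepsilon_{\rm pred}.$$

Let $\xi=\widehat\nu-\mathbb E\widehat\nu$, which has total mass zero. Let $\mathcal D_j$ be the partition of the cube into $2^{jd}$ equal cells. Telescoping $f$ along cell centers gives

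$$\|\xi\|_{\rm KR}\le\sqrt d\,\Big[2^{-J}|\xi|([-1,1]^d)+\sum_{j=1}^J2^{-j}\sum_{Q\in\mathcal D_j}|\xi(Q)|\Big].$$

The summands of $\widehat\nu$ are independent and have total variation at most $5/\pi_{\min}$. By Cauchy–Schwarz,

$$\mathbb E\sum_{Q\in\mathcal D_j}|\xi(Q)|\le\frac{5\cdot2^{jd/2}}{\pi_{\min}\sqrt n}.$$

Choose $2^J\le n^{1/d}<2^{J+1}$. For $d\ge3$, this yields $\mathbb E\|\xi\|_{\rm KR}\lesssim\sqrt d\,n^{-1/d}/\pi_{\min}$. The definition of $\widehat\mu_1$ gives $W_1(\widehat\mu_1,\mu_1)\le2\|\widehat\nu-\mu_1\|_{\rm KR}$.

Finally, we use the conversion in Guan et al. (2026, Corollary 2). Projection onto the cube is nonexpansive, and the cube has diameter $2\sqrt d$. Theorem 2 and Pinsker's inequality therefore give

$$W_1\big(\widehat\mu_1,\mathcal L(\widetilde Z\mid\text{data})\big)\le\sigma\sqrt d+\sqrt{2d(\mathcal E^2+\delta)}.$$

The triangle inequality proves the rate. Since $\rho\le4n^{2/d}$, we also have $\mathsf Q\le d\log5+2\log n$. ∎
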